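# Three Ordered Classes Identify the ROC Surface under Nonignorable Verification Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** When selection for disease verification depends on the disease status itself, the accuracy of a diagnostic test is usually recovered through parametric models or an instrumental variable. We show that, with three ordered classes, both can be replaced by order restrictions. We assume that patients can be ranked by disease risk and, separately, by their propensity to be verified. The two rankings and all link functions are unknown, and each class has its own verification link. If the true links are analytic and the two rankings vary over a two-dimensional region, then the receiver operating characteristic (ROC) surface and the volume under it (VUS) are identified outside two explicit families. Both exceptions occur, and the result has no analogue for two classes. The proof uses Lie's theorem on surfaces of double translation. We give a consistent VUS estimator and, under further regularity conditions, a root-$n$ consistent, asymptotically normal and efficient one.

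## 1 Introduction

The ROC surface describes how well a diagnostic test separates three ordered disease classes. Its volume, the VUS, is the probability that the test correctly orders three patients, one drawn from each class (Scurfield 1996; Nakas and Yiannoutsos 2004).

In many studies the gold standard is applied to only some patients, and an analysis restricted to them suffers from verification bias. Corrections are available when the status is missing at random (MAR); see Chi and Zhou (2008) and To Duc et al. (2016). If verification also responds to unrecorded signs of disease, the mechanism is nonignorable (NI), and the first question is whether the data determine the VUS at all.

Existing answers are of three kinds. The first fixes the NI parameters and varies them in a sensitivity analysis (Rotnitzky et al. 2006). The second uses an instrumental variable (Yu et al. 2018; To et al. 2019). The third relies on logistic regressions with linear predictors, as in Liu and Zhou (2010) and Hu et al. (2024) for two classes. To Duc et al. (2019), our starting point, developed this approach for three classes. They formulate their models with arbitrary predictors, but study identifiability and estimation only for linear ones.

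The wider literature on missing data is similar. Shao and Wang (2016) leave the baseline of a logistic response model unspecified, and Boussim (2025) treats categorical outcomes nonparametrically, but both need a known excluded variable. Results without exclusions use a distributional form (Miao et al. 2016; Lafférs et al. 2026, for ordinal outcomes) or a linear outcome index (Escanciano et al. 2016; Kim and Lee 2025).

In this paper we identify the ROC surface with no designated instrument, no parametric predictor and no known link. To our knowledge, no earlier result does so. The idea is that, on the logarithmic scale, the three observable probabilities lie on a surface that is the sum of a disease curve and a verification curve. By a theorem of Lie, a curved surface rarely splits in two such ways. The requirement that disease probabilities add up to one removes the remaining ambiguity and restricts Lie's exceptions to algebraic curves. Additive decompositions have also been identified in representation learning (Lachapelle et al. 2023), under a rank condition that here would require four classes. We further show that the decomposition is stable, so that the VUS can be estimated at the parametric rate.

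Section 2 presents the model and the identification theorem. Section 3 gives the estimators and their asymptotic behavior. Section 4 treats standard models and counterexamples, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Model for NI missing data mechanism

### 2.1 Background

Let $X=(T,A)\in\mathbb R^d$ collect the test result $T$, which has a continuous distribution, and the covariates $A$. Let $(D_1,D_2,D_3)$ be the class indicators and $V$ the verification indicator. We observe $n$ independent copies of $(X,Y)$, where $Y_k=VD_k$. Put
$$\rho_k(X)=\Pr(D_k=1\mid X),\qquad \pi_k(X)=\Pr(V=1\mid D_k=1,X),$$
all assumed positive. We call $(\rho,\pi)$ a *structure*. The observed law amounts to the law of $X$ together with
$$p(X)=\mathbb E(Y\mid X)=\rho(X)\circ\pi(X).$$
Here $\circ$ is the componentwise product. Logarithms and quotients of vectors are also componentwise.

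With $\theta_k=\mathbb E\rho_k$, the test has distribution $F_k(t)=\mathbb E\{\rho_k\mathrm I(T\le t)\}/\theta_k$ in class $k$. These distributions determine the ROC surface. The VUS is $\mu=\Pr(T_1<T_2<T_3)$ for independent $T_k\sim F_k$.

### 2.2 Model settings

Let $\tilde X$ be an independent copy of $X$. A structure is *ordered* if, almost surely,

- **(O1)** $\{\rho_1(X)-\rho_1(\tilde X)\}\{\rho_3(X)-\rho_3(\tilde X)\}\le0$;
- **(O2)** $\{\pi_j(X)-\pi_j(\tilde X)\}\{\pi_k(X)-\pi_k(\tilde X)\}\ge0$ for all $j,k$.

Condition (O1) says that, of any two patient profiles, one has stochastically more severe disease. It holds in every cumulative link model, whatever the link and the predictor.

Condition (O2) says that a profile which is verified more often in one class is not verified less often in another. It holds if $V=\mathrm I\{Z\le h(X)\}$, where the unrecorded variable $Z$ is independent of $X$ given the class and has an arbitrary distribution in each class. In particular, it holds in the verification model of To Duc et al. (2019),
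$$\operatorname{logit}\pi_k(X)=h(X)+\lambda_k,\tag{1}$$
for every function $h$.

We impose the following regularity condition on the true structure only.

- **(R)** $\rho(X)=R\{f(X)\}$ and $\pi(X)=G\{h(X)\}$ for real measurable functions $f,h$. The curves $R$ and $G$ are nonconstant, positive and real analytic on open intervals $I$ and $J$, with $\sum_kR_k=1$. The functions $-R_1,R_3,G_1,G_2,G_3$ are nondecreasing. The pair $(f(X),h(X))$ lies almost surely in a connected open set $U\subset I\times J$ that is contained in its support.

None of $f,h,R,G$ is known, and every component of $X$ may enter both indices. The support condition typically requires one continuous covariate besides the test.

### 2.3 Identifiability

Write $a=\log R$ and $b=\log G$, so that $\log p(X)$ lies on the surface
$$z(f,h)=a(f)+b(h).$$
Call a curve *straight* if it is contained in a line. For an invertible $3\times3$ matrix $M$ and a squarefree polynomial $Q(x,y)$ of degree four with nonzero $x^4$ coefficient, define
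$$\Omega=M(1,x,y)^\top\frac{dy}{\partial Q/\partial x}\qquad\text{on the curve }Q=0.\tag{2}$$
The exceptional cases are the following.

- **(E1)** The curve $b$ is straight, or $a$ and $b$ lie in parallel planes.
- **(E2)** Both $R$ and $G$ lie on algebraic curves and, for a single pair $(M,Q)$, an arc of $a$ and an arc of $b$ are integrals of $\Omega$ along arcs of $Q=0$.

In case (E1), which includes MAR, the observable surface has zero Gaussian curvature. Case (E2) depends on finitely many parameters. It cannot occur if either $R$ or $G$ is transcendental.

**Theorem 1 (Identifiability).** *Suppose that $(\rho,\pi)$ satisfies (R), and that neither (E1) nor (E2) holds. Let $(\rho^*,\pi^*)$ be any ordered structure with the same observed law. Then $\rho_k^*=\kappa_k\rho_k$ almost surely, for constants $\kappa_k$. Hence the law of $X$ in each class, the ROC surface and the VUS are identified. If $R$ is not straight, then $(\rho^*,\pi^*)=(\rho,\pi)$ almost surely.*

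No smoothness is required of the competing structure. The proof uses two lemmas.

**Lemma 1.** *Let $\mathcal A\subset\{a:\sum_ke^{a_k}=1\}$, and let $\mathcal B\subset(-\infty,0]^3$ be totally ordered componentwise. Each $z\in\mathcal A+\mathcal B$ has a unique decomposition $z=a+b$ with $a\in\mathcal A$, $b\in\mathcal B$, and both terms are locally Lipschitz in $z$.*

*Proof.* Let $z=a+b$ and $\tilde z=\tilde a+\tilde b$, labelled so that $\tilde b\ge b$. Convexity gives $1=\sum_k e^{a_k}\ge1+\sum_k e^{\tilde a_k}(a_k-\tilde a_k)$. Therefore
$$\sum_ke^{\tilde a_k}(\tilde b_k-b_k)\le\sum_ke^{\tilde a_k}(\tilde z_k-z_k)\le\max_k|\tilde z_k-z_k|.$$
The terms on the left are nonnegative, and $e^{\tilde a_k}\ge e^{\tilde z_k}$. ∎

The next lemma is Lie's theorem; see Little (1983) and Agostini et al. (2021). Appendix 2 proves the version we need.

**Lemma 2.** *Suppose that an analytic surface with nonzero Gaussian curvature is written as $a(f)+b(h)=a^*(f^*)+b^*(h^*)$ in two systems of analytic coordinates. Suppose also that the tangent directions of the four curves are distinct at some point. Then there is a pair $(M,Q)$ such that, near that point, each of $a,b,-a^*,-b^*$ is an integral of (2) along an arc of $Q=0$ parametrized by $y$.*

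*Proof of Theorem 1.*

*Step 1: the surface is curved.* Differentiating $\sum_kR_k=1$ twice gives
$$R^\top a'=0,\qquad R^\top(a''+a'\circ a')=0.\tag{3}$$
Wherever $a'\neq0$, it therefore has entries of both signs. Moreover $R^\top a''<0$ there, so $a'$ and $a''$ are linearly independent.

Since $\partial_f\partial_hz=0$, the surface is regular with nonzero curvature on
$$U_0=\{(f,h)\in U:\det(a',b',a'')\det(a',b',b'')\ne0\}.$$
As $b$ is not straight, its tangent vectors span at least a plane, and so do those of $a$. If the first determinant vanished identically, $\operatorname{span}(a',a'')$ would be a fixed plane containing all $a'$ and $b'$. This is (E1). The same argument applies to the second determinant. By analyticity, $U\setminus U_0$ has Lebesgue measure zero.

*Step 2: the competitor is analytic.* Let $\mathcal A$ and $\mathcal B$ be the supports of $\log\rho^*(X)$ and $\log\pi^*(X)$. They are closed subsets of $(-\infty,0]^3$, so $\mathcal A+\mathcal B$ is closed and contains $z(U)$. The inequalities (O1) and (O2) extend to all pairs of support points. Lemma 1 thus gives a locally Lipschitz decomposition $z=a^*+b^*$. Also, $f^*=e^{a_3^*}-e^{a_1^*}$ is injective on $\mathcal A$, and $h^*=\sum_kb_k^*$ is injective on $\mathcal B$.

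Fix a point of $U_0$. Take a patch $\Sigma$ of the surface around it, so small that distinct points have nonparallel tangent planes. The map $(f^*,h^*)$ is continuous and injective on $\Sigma$. By invariance of domain, a neighborhood of our point is parametrized as $a^*(f^*)+b^*(h^*)$ over a rectangle.

For $h_1^*\ne h_2^*$, the continuous injective curve $a^*$ lies in both $\Sigma-b^*(h_1^*)$ and $\Sigma-b^*(h_2^*)$. These analytic surfaces meet transversally, so $a^*$ traces an analytic arc. So does $b^*$, for the same reason. Reparametrize both arcs analytically and regularly.

The vectors $a',a^{*\prime}$ have entries of both signs, whereas $b',b^{*\prime}$ do not. Hence neither of the first two is parallel to either of the last two. In particular, $(f^*,h^*)$ are analytic coordinates. Nonzero curvature implies that the tangent direction of each of the four curves is a locally injective function of its parameter.

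*Step 3: coinciding directions.* Suppose that $a'\parallel a^{*\prime}$ throughout a neighborhood of the point. Then the level curves of $h$ and $h^*$ coincide, so $h^*$ is locally a function of $h$. Local injectivity of the directions makes $f^*$ a function of $f$. Thus $a^*-a=b-b^*$ depends only on $f$ and also only on $h$, and is locally constant. The case $b'\parallel b^{*\prime}$ is symmetric.

*Step 4: distinct directions.* Otherwise, by analyticity, the four directions are distinct at some nearby point, and Lemma 2 applies. We show that $R$ and $G$ are then algebraic, which gives the excluded case (E2).

With $y$ as parameter, $a'$ and $a''$ are rational functions on a component of $Q=0$. If $a'$ and $a''+a'\circ a'$ are independent, (3) and $\sum_k R_k=1$ express $R$ rationally in them. If they are dependent along the arc, then $R''\parallel R'$ and $R$ is straight. In that case choose $j,k$ with $R_j'>0>R_k'$. The ratio $a_j'/a_k'$ is a constant multiple of $R_k/R_j$, a nonconstant fractional linear function of position on the line. In both cases $R$ is a rational function on the component. The same holds for $R^*=e^{a^*}$.

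Identify $(x,y)$ with the direction of $M(1,x,y)^\top$. A tangent plane is then a line, and the four directions are its intersections with $Q=0$. Move on the surface with $h^*$ fixed. The line rotates about the fixed direction of $b^{*\prime}$, so its other intersections are algebraic functions of its slope. So are $R$ and $R^*$, and hence also $G=e^{b^*}\circ R^*/R$. The index $h$ varies along this path, because $a^{*\prime}$ is not parallel to $a'$. By analytic continuation, $R$ and $G$ lie on algebraic curves.

*Step 5: conclusion.* The function $a^*-a$ is locally constant on $U_0$ and locally Lipschitz on $U$. Its gradient vanishes almost everywhere, so it is constant on the connected set $U$. Thus $\rho_k^*=\kappa_k\rho_k$, and $\kappa_k$ cancels from the law of $X$ in class $k$. Finally, $\sum_k(\kappa_k-1)R_k\equiv0$, which forces every $\kappa_k=1$ unless $R$ is straight. ∎

## 3 The proposal

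### 3.1 VUS estimators

**Full imputation.** Let $\hat p_i$ be a nonparametric regression estimate of $p(X_i)$. Choose probability vectors $\hat\rho_i$ and vectors $\hat\pi_i\in[0,1]^3$ to minimize $\sum_i|\hat p_i-\hat\rho_i\circ\hat\pi_i|^2$, subject to the inequalities (O1) and (O2) for every pair of subjects. The full imputation (FI) estimator is
$$\hat\mu_{\rm FI}=\frac{\sum_{i,\ell,r}\mathrm I(T_i<T_\ell<T_r)\hat\rho_{1i}\hat\rho_{2\ell}\hat\rho_{3r}}{\prod_{k=1}^3\sum_i\hat\rho_{ki}}.\tag{4}$$

**An efficient estimator.** To obtain the root-$n$ rate we must remove the first-order effect of estimating $p$ and the two curves. We parametrize the disease curve by $\rho_3-\rho_1$, and the inverse verification probabilities by their sum.

Fix $c>0$ and $L<\infty$, and let $\mathcal P=\{p:p_k\ge c,\ \sum_kp_k\le1-c\}$. Define two classes of functions, both with $L$-Lipschitz first derivatives:

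- $\mathcal M$ consists of the functions $m:[-1,1]\to[0,1]$ with $|m'|\le1$.
- $\mathcal W$ consists of the curves $W:[3,2/c]\to\mathbb R^3$ with $W_k(3)=1$, $W_k'\ge0$ and $\sum_kW_k(u)=u$.

For $(p,m,W)\in\mathcal P\times\mathcal M\times\mathcal W$, let $H$ be the root of $p^\top W(H)=1$. It exists and is unique, since $p^\top W(3)<1$ and $p^\top W'\ge c$. Put
$$\varrho=p\circ W(H),\qquad S=\varrho_3-\varrho_1,\qquad \Gamma=\varrho_2-m(S).$$
If $\Gamma\{p(X);m,W\}=0$ almost surely, then $(\varrho,1/W(H))$ is an ordered structure that reproduces the observed law. Next, let
$$q=\frac{p\circ W'(H)}{p^\top W'(H)},\qquad C=\operatorname{diag}(p)-qp^\top,\qquad \nu=(m'(S),1,-m'(S))^\top,$$
$$\tilde D=Y\circ W(H)-q\{Y^\top W(H)-1\},\qquad \varepsilon=\Gamma+\nu^\top(\tilde D-\varrho).$$
Implicit differentiation gives
$$\tilde D=\varrho+\frac{\partial\varrho}{\partial p^\top}(Y-p),\qquad \varepsilon=\Gamma+\frac{\partial\Gamma}{\partial p^\top}(Y-p).\tag{5}$$
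Under (1), $\tilde D$ is the pseudo doubly robust imputation of To Duc et al. (2019).

Let $\psi_k(t)=\Pr(T_1<T_2<T_3\mid T_k=t)$ and $\varphi_k=\{\psi_k(T)-\mu\}/\theta_k$. A perturbation of $(m,W)$ is a pair $g=(\eta,\delta)$ with $\sum_k\delta_k=0$. Its first-order effects on $\varphi^\top\varrho$ (with $\varphi$ fixed) and on $\Gamma$ are
$$\mathcal Lg=\varphi^\top C\delta(H),\qquad \mathcal Kg=\nu^\top C\delta(H)-\eta(S).$$
Let $\sigma^2=\operatorname{Var}(\varepsilon\mid X)$ and $\beta=\operatorname{Cov}(\varphi^\top\tilde D,\varepsilon\mid X)/\sigma^2$, computed from $\operatorname{Var}(Y\mid X)=\operatorname{diag}(p)-pp^\top$. Finally, let $\mathcal G$ be the set of perturbations whose components, first derivatives and Lipschitz constants of first derivatives are bounded by $2L+2/c$.

Set $r_n=n^{-3/8}$ and $\tau_n=n^{-1/2}/\log n$, and split the sample into three equal folds.

1. On the first fold, compute a regression estimate $\hat p$ with values in $\mathcal P$.
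2. On the second, obtain $(\hat m,\hat W)$ by minimizing $\sum_i\Gamma\{\hat p(X_i);m,W\}^2$ over $\mathcal M\times\mathcal W$.
3. On the third, whose average is denoted by $\mathbb P_n$, evaluate the quantities above at $(\hat p,\hat m,\hat W)$ and mark them with hats, writing $\hat D$ for $\tilde D$. The empirical distributions of $T$ weighted by $\hat\varrho_k$ give a VUS estimate $\tilde\mu$ as in (4). With $\hat\theta_k=\mathbb P_n\hat\varrho_k$, they also give $\hat\varphi$.
4. On the same fold, choose weights $\hat\omega_i$ to minimize $\mathbb P_n\{\hat\sigma^2(\omega-\hat\beta)^2\}$ subject to
$$|\mathbb P_n(\omega\hat{\mathcal K}g-\hat{\mathcal L}g)|\le\tau_n\quad\text{for all }g\in\mathcal G_n,\tag{6}$$
where $\mathcal G_n=\{g\in\mathcal G:\mathbb P_n(\eta(\hat S)^2+|\delta(\hat H)|^2)\le r_n^2\}$. If this convex program is infeasible, take $\hat\omega=0$.
5. Compute
$$\tilde\mu+\mathbb P_n(\hat\varphi^\top\hat D-\hat\omega\hat\varepsilon).\tag{7}$$

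The estimator $\hat\mu_{\rm EFF}$ is the average of (7) over the three cyclic rotations of the folds. Step 4 adapts the balancing weights of Hirshberg and Wager (2021), and the rotation is cross-fitting (Chernozhukov et al. 2018).

### 3.2 Asymptotic behavior

**Theorem 2 (Consistency).** *Under the assumptions of Theorem 1, if $n^{-1}\sum_i|\hat p_i-p(X_i)|^2\stackrel{p}{\to}0$, then $\hat\mu_{\rm FI}\stackrel{p}{\to}\mu$.*

Leave-one-out nearest neighbor regression meets this requirement for every law of $X$ (Stone 1977). For asymptotic normality we assume the following. From now on, unmarked quantities are evaluated at the truth.

- **(C1)** Almost surely $p(X)\in\mathcal P$, $\rho_2=m(S)$ and $1/\pi=W(H)$, for some $(m,W)\in\mathcal M\times\mathcal W$. The supports of $S$ and $H$ are compact intervals. On neighborhoods of them, $m$ and $W$ are analytic, with $|m'|<1$ and $W_k'>0$.
- **(C2)** The pair $(S,H)$ has a bounded density, positive on a connected open set of probability one. Its marginal densities are bounded away from zero on their supports.
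- **(C3)** Neither (E1) nor (E2) holds, and $R$ is not straight. Parametrize $a$ and $b$ by the values $s$ of $S$ and $u$ of $H$. For each $u$ in the support, $b'(u)$ and the vectors $a'(s)$ together span $\mathbb R^3$. No nonzero quadratic form vanishes on all the vectors $a'(s)$ and $b'(u)$.
- **(C4)** $\sup_x|\hat p(x)-p(x)|=o_p(n^{-3/8})$ over the support of $X$.

Conditions (C1) and (C2) imply (R), with $f=S$ and $h=-H$. Under the usual design conditions, local polynomials satisfy (C4) when $p$ has Hölder smoothness greater than $3d/2$ (Stone 1982). Section 4 verifies (C3) in standard models.

**Theorem 3 (Asymptotic normality and efficiency).** *Under (C1)–(C4),*
$$\sqrt n(\hat\mu_{\rm EFF}-\mu)\stackrel d\to\mathcal N(0,\Lambda),\qquad \Lambda=\min_\omega\operatorname{Var}\{\varphi^\top\tilde D-\omega(X)\varepsilon\}<\infty.$$
*The minimum is over square integrable $\omega$ with $\mathbb E(\omega\mathcal Kg)=\mathbb E(\mathcal Lg)$ for all square integrable perturbations $g$. Moreover, $\Lambda$ is the semiparametric efficiency bound in the model (O1)–(O2).*

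Appendix 1 contains the proofs and a consistent estimator of $\Lambda$.

## 4 Illustrations

### 4.1 Logit and probit verification

In the following result the link describes the truth. The analyst does not know it.

**Corollary 1.** *Suppose that (R) holds, $R$ is not straight, and $G_k(h)=F(h+\lambda_k)$, where the $\lambda_k$ are distinct and $F$ is the logistic or the normal distribution function. Then $(\rho,\pi)$ is identified among all ordered structures.*

*Proof.* Linear and algebraic relations extend analytically to all real $h$.

In the normal case, the $b_k'$ decay at different rates as $h\to\infty$, so $b$ lies in no plane. As $h\to-\infty$, $\log G_1/\log G_2\to1$, while $G_1/G_2$ tends to $0$ or $\infty$. Puiseux expansions exclude this on an algebraic curve. Thus (E1) and (E2) fail.

In the logistic case, write $G_k=1/(1+\gamma_kw)$ with $w=e^{-h}$. Let $e_k$ be the unit vectors and $\mathbf 1$ their sum. The tangent direction of $b$ traces a smooth conic $\mathcal C$. On it, $db$ has four simple poles, at the directions $e_1,e_2,e_3,\mathbf 1$, with residues $-e_1,-e_2,-e_3,\mathbf 1$. In particular, $b$ lies in no plane and (E1) fails.

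Suppose (E2) holds, so that the projective quartic is $\mathcal C\cup\tilde{\mathcal C}$ for another conic $\tilde{\mathcal C}$. The form (2) is regular at smooth points. At a node it has at most simple poles, with opposite residues on the two branches. Hence $\tilde{\mathcal C}$ passes through the four poles, transversally by Bézout's theorem, and its residues there are $e_1,e_2,e_3,-\mathbf 1$.

The arc that generates $a$ cannot lie on $\mathcal C$, because constant multiples of the $G_k$ cannot sum to one. So it lies on $\tilde{\mathcal C}$, which is either smooth or a pair of lines. On such a line the residue theorem gives residues $(e_j,e_k,-e_j-e_k)$ or $(e_l,-\mathbf 1,e_j+e_k)$, with $\{j,k,l\}=\{1,2,3\}$. In every case the $R_k$ are rational functions with at most a simple pole, at one common point. They are therefore affine in a single parameter, and $R$ is straight. This is a contradiction. ∎

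Suppose in addition that $R$ is a proportional odds curve and that $\lambda_2$ lies between $\lambda_1$ and $\lambda_3$. Then (C3) holds. Indeed, $R_2\propto R_1R_3$, so the vectors $a'$ span the plane orthogonal to $(1,-1,1)$. No $b'$ lies in that plane, since $F'/F$ is positive and decreasing. A nonzero quadratic form vanishing on all $a'$ is a product of two linear forms, so it cannot also vanish on the tangents of the nonplanar curve $b$.

### 4.2 Where identification fails

*Two classes.* Stochastic ordering is then automatic. With $p_0=1-p_1-p_2$, the choice
$$\rho_1=p_1+p_0\frac{e^{-\lambda}p_1}{e^{-\lambda}p_1+p_2}$$
satisfies (O2) and reproduces the data for every $\lambda$, as in Rotnitzky et al. (2006). The same tilting with three classes shows that (O1) cannot be dropped. Without (O2), any $\rho^*\ge p$ satisfying (O1) fits the data.

*Case (E1).* Let $T$ and $A$ be independent and uniform on $(0,1)$ and $(0.1,0.3)$. Take
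$$\rho=\Big(\frac{1-T}2,\frac{1-T}2,T\Big)\tag{8}$$
and $\pi_k=A$. For $\kappa$ near one, put $N=1-T+\kappa T$. The structure $\rho^*=(\rho_1,\rho_2,\kappa\rho_3)/N$, $\pi^*=AN(1,1,1/\kappa)$ is ordered and has the same observed law. The VUS of $\rho^*$ is analytic in $\kappa>0$, equals $11/30$ at $\kappa=1$, and tends to $1/2$ as $\kappa\to0$. It is therefore not constant near one.

*Case (E2).* Now let $T$ be uniform on $(0.7,0.9)$, and keep $A$ and (8). With $h=A/T$ and $h^*=(1-T)/(1-A)$, set
$$\pi=\Big(\frac12,\frac{h}{2(1-h)},\frac h4\Big),\quad \rho^*=\Big(1-A,\frac A2,\frac A2\Big),\quad \pi^*=\Big(\frac{h^*}4,\frac{h^*}{2(1-h^*)},\frac12\Big).$$
Both structures satisfy (R), neither satisfies (E1), and both give
$$p=\tfrac14\Big(1-T,\ \frac{(1-T)A}{T-A},\ A\Big).$$
Under $\rho^*$ the test is independent of the disease, and $\mu=1/6$. Under $\rho$, we have $F_1=F_2$ and $F_3$ is strictly stochastically larger, so $\mu>1/6$. Curvature alone is therefore not enough.

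## 5 Conclusion

The step from two disease classes to three changes what can be learned under NI verification. With two classes, the order restrictions leave the NI parameter free. With three, they determine the ROC surface outside (E1) and (E2), and permit efficient root-$n$ inference on the VUS. They are also refutable, since they confine $\log p(X)$ to a sum of two curves.

The approach has limits. Condition (O1) does not cover every multinomial logistic model. Departures from MAR of the form $\pi_k=\kappa_k\pi_0(X)$ fall under (E1), and handling them requires further assumptions. Theorem 3 is pointwise and gives no uniform guarantee near the exceptional cases. We have not studied computation or finite-sample performance, which deserve attention given the large samples that To Duc et al. (2019) found necessary even in the parametric model.

## Appendix 1

### Proof of Theorem 2

By passing to subsequences, we may assume that the regression error tends to zero almost surely. The true probabilities are feasible in the minimization. Hence $n^{-1}\sum_i|\hat\rho_i\circ\hat\pi_i-p(X_i)|^2\to0$.

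The empirical laws of $(T_i,p(X_i),\hat\rho_i,\hat\pi_i)$ are almost surely tight. Let $(T,p,\rho^*,\pi^*)$ follow any weak limit. Then $(T,p)$ has its true law and $p=\rho^*\circ\pi^*$. Conditions (O1) and (O2) hold for independent copies, because they define closed sets.

By Lemma 1, $(\rho^*,\pi^*)$ is a function of $p$. It is thus an ordered structure with the true observed law, and its VUS is $\mu$ by Theorem 1. Since $T$ has no atoms, the bounded kernel in (4) is continuous almost everywhere under the limiting product law. Therefore every subsequential limit of $\hat\mu_{\rm FI}$ equals $\mu$. ∎

### Proof of Theorem 3

Write $\|\cdot\|$ for the population $L^2$ norm and $\|\cdot\|_n$ for the empirical norm on the fold in use. For a perturbation, put $|g|^2=\eta(S)^2+|\delta(H)|^2$, and define $|g'|$ likewise. Suprema of these quantities are over the supports, and $\lesssim$ hides constants. Lemma 3 in Appendix 2 gives the key inequality
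$$\|g\|\lesssim\|\mathcal Kg\|.\tag{9}$$

*Step 1: the optimal weight.* We have $\partial\Gamma/\partial p_k=W_k(\nu_k-\nu^\top q)$ and $\nu_2-(\nu_1+\nu_3)/2=1$. Hence $\sigma^2$ and $\hat\sigma^2$ are bounded away from zero and infinity. By (9) and the Riesz theorem, there is a square integrable $g_0$ such that
$$\mathbb E(\mathcal Kg_0\,\mathcal Kg/\sigma^2)=\mathbb E(\mathcal Lg-\beta\mathcal Kg)\quad\text{for all }g.$$
Thus $\omega_0=\beta+\mathcal Kg_0/\sigma^2$ satisfies the constraints of the theorem. The variance to be minimized is a constant plus $\mathbb E\{\sigma^2(\omega-\beta)^2\}$, so $\omega_0$ is optimal by orthogonality. Put $\Psi=\varphi^\top\tilde D-\omega_0\varepsilon$, which has mean zero.

*Step 2: three bounds.* The functions $\varrho$ and $\Gamma$ have bounded, Lipschitz gradients in $p$, uniformly over $\mathcal M\times\mathcal W$. They are also Lipschitz in $(m,W)$ for the supremum norm.

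Replace the true curves by $(m,W)+g\in\mathcal M\times\mathcal W$. The root $H$ moves by $O(|\delta(H)|)$, and Taylor expansion about the true indices gives
$$\varrho(p;W+\delta)-\rho=C\delta(H)+O\{|g|(|g|+|g'|)\},$$
$$\Gamma\{p;(m,W)+g\}=\mathcal Kg+O\{|g|(|g|+|g'|)\}.\tag{10}$$

Next, for $g\in\mathcal G$,
$$\sup(|g|+|g'|)\lesssim\|g\|^{2/5}.\tag{11}$$
Indeed, if a component has derivative of size $B$ at a point of the support, the derivative has size at least $B/2$ on a subinterval of length of order $B$. By (C2), $\|g\|^2\gtrsim B^5$. Also $\sup|g|\lesssim\|g\|+\sup|g'|$.

Finally, $\mathcal G$ has supremum-norm entropy $O(\epsilon^{-1/2})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Apply Bernstein's inequality to squares on a net whose mesh is a large multiple of $n^{-2/5}$. With probability tending to one,
$$\|v\|\lesssim\|v\|_n+n^{-2/5},\qquad\|v\|_n\lesssim\|v\|+n^{-2/5},\tag{12}$$
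simultaneously for all $v=|g|$ with $g\in\mathcal G$, and all $v=\Gamma\{p(X);m^*,W^*\}$ with $(m^*,W^*)\in\mathcal M\times\mathcal W$.

*Step 3: the preliminary rate.* Let $\hat g=(\hat m-m,\hat W-W)\in\mathcal G$. Comparison with the truth in the least squares criterion, (C4) and (12) give $\|\Gamma(p;\hat m,\hat W)\|=o_p(r_n)$.

The class $\mathcal M\times\mathcal W$ is compact in $C^1$. By Theorem 1, any member with $\Gamma=0$ almost surely yields the true $(\rho,\pi)$, and so agrees with $(m,W)$ on the supports. Hence $\sup(|\hat g|+|\hat g'|)=o_p(1)$. Now (9) and (10) give $\|\hat g\|=o_p(r_n)$.

On the third fold,
$$|\hat S-S|+|\hat H-H|+|\hat\varrho-\rho|\lesssim|\hat p-p|+|\hat g|,\tag{13}$$
and the right side has empirical norm $o_p(r_n)$. Thus $\hat g\in\mathcal G_n$ with probability tending to one. The weighted distribution functions of $T$, and hence $\hat\varphi$, have uniform error $O_p(r_n)$. By (11), the right side of (13) and the errors of $\hat q,\hat C,\hat\nu,\hat\sigma^2,\hat\beta$ are uniformly $O_p(r_n^{2/5})$.

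By (12) and (13), with probability tending to one every $g\in\mathcal G_n$ has $\|g\|+\|g\|_n\lesssim r_n$. Then $\sup|g'|\lesssim r_n^{2/5}$ by (11). Expanding $g$ about $(S,H)$, we obtain
$$\sup_{g\in\mathcal G_n}\big(\|\hat{\mathcal K}g-\mathcal Kg\|_n+\|\hat{\mathcal L}g-\mathcal Lg\|_n\big)=O_p(r_n^{7/5})=o_p(\tau_n).\tag{14}$$

*Step 4: convergence of the weights.* Consider the functions $\omega_0\mathcal Kg-\mathcal Lg$, for $g\in\mathcal G$ with $\|g\|\lesssim r_n$. They have mean zero, an envelope of order $(1+|\omega_0|)r_n^{2/5}$, and bracketing entropy $O(\epsilon^{-1/2})$. By van der Vaart (1998, Corollary 19.35), their empirical means are uniformly $O_p(n^{-1/2}r_n^{3/10})=o_p(\tau_n)$. With (14), this shows that $\omega_0$ satisfies (6) with probability tending to one.

Minimality then gives $\|\hat\omega\|_n=O_p(1)$ and
$$\mathbb P_n\{\hat\sigma^2(\hat\omega-\omega_0)^2\}\le-2\mathbb P_n\{(\hat\omega-\omega_0)\hat\sigma^2(\omega_0-\hat\beta)\}=-2\mathbb P_n\{(\hat\omega-\omega_0)\mathcal Kg_0\}+o_p(1).$$
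For a fixed smooth $g$, a small constant multiple of $r_ng$ belongs to $\mathcal G_n$. Since $\tau_n/r_n\to0$, (6) and (14) imply $\mathbb P_n\{(\hat\omega-\omega_0)\mathcal Kg\}=o_p(1)$. Smooth perturbations are dense, so the Cauchy–Schwarz inequality extends this to $g_0$. Hence $\|\hat\omega-\omega_0\|_n=o_p(1)$.

*Step 5: the linear expansion.* Let $\mu^\circ$ be (4) computed on the third fold with the true $\rho$. The projection theorem for U-statistics gives $\mu^\circ-\mu=\mathbb P_n(\varphi^\top\rho)+o_p(n^{-1/2})$.

Formula (4) is a ratio of trilinear forms in the weights, and $\mathbb P_n(\hat\varphi^\top\hat\varrho)=0$. Expanding it at $\hat\varrho$ gives $\mu^\circ=\tilde\mu+\mathbb P_n(\hat\varphi^\top\rho)+O_p(r_n^2)$. Therefore (7) equals
$$\mu^\circ+\mathbb P_n\{\hat\varphi^\top(\hat D-\rho)-\hat\omega\hat\varepsilon\}+O_p(r_n^2).\tag{15}$$

Condition on the first two folds and on all the $X_i$. This fixes $\hat\varphi$ and $\hat\omega$. By (5), the conditional means of $\hat D$ and $\hat\varepsilon$ are $\varrho(p;\hat W)$ and $\Gamma(p;\hat m,\hat W)$, up to $O(|\hat p-p|^2)$. By (10), (11) and (14), the middle term of (15) has conditional mean
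$$\mathbb P_n(\hat{\mathcal L}\hat g-\hat\omega\hat{\mathcal K}\hat g)+O_p(r_n^{7/5}).$$
This is $o_p(n^{-1/2})$ by (6).

The centered part of that term is linear in the conditionally independent vectors $Y_i-p(X_i)$. By Steps 3 and 4, its coefficients converge in $\|\cdot\|_n$ to their true values. By Chebyshev's inequality, it equals $\mathbb P_n\{\varphi^\top(\tilde D-\rho)-\omega_0\varepsilon\}+o_p(n^{-1/2})$. Averaging over the folds,
$$\hat\mu_{\rm EFF}-\mu=\frac1n\sum_{i=1}^n\Psi_i+o_p(n^{-1/2}),$$
and the central limit theorem applies.

*Step 6: efficiency.* Consider submodels that tilt the law of $X$, add bounded functions of $X$ to the two indices, and move $(m,W)$ in a smooth direction $g$. By (C1), small changes of this kind preserve (O1) and (O2). The derivative $\dot p$ along such a submodel satisfies $(\partial\Gamma/\partial p^\top)\dot p+\mathcal Kg=0$. If $\ell$ is the score of $X$, then
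$$\dot\mu=\mathbb E\Big(\varphi^\top\rho\,\ell+\varphi^\top\frac{\partial\varrho}{\partial p^\top}\dot p+\mathcal Lg\Big).$$
Since $\mathbb E(\mathcal Lg)=\mathbb E(\omega_0\mathcal Kg)$, this is the covariance of $\Psi$ with the score of the submodel. Thus $\Psi$ is a gradient of $\mu$.

Any centered square integrable function of the data has the form $k_0(X)+k(X)^\top(Y-p)$. Suppose it is orthogonal to all these scores. Tilting gives $k_0=0$. Moving the indices gives $k\parallel\partial\Gamma/\partial p$, so the function is $\omega(X)\varepsilon$. Moving the curves gives $\mathbb E(\omega\mathcal Kg)=0$ for all $g$. By Step 1, adding such a function cannot reduce the variance of $\Psi$. Hence $\Psi$ is the canonical gradient for these submodels. Its variance $\Lambda$ is a lower bound for regular estimators, and Step 5 attains it. ∎

### Variance estimation

Let $\hat\Psi_i=\hat\varphi_i^\top\hat D_i-\hat\omega_i\hat\varepsilon_i$, computed in the rotation that places subject $i$ in the third fold. Steps 3 and 4 give $n^{-1}\sum_i(\hat\Psi_i-\Psi_i)^2=o_p(1)$. The sample variance of the $\hat\Psi_i$ is therefore consistent for $\Lambda$.

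## Appendix 2

### Proof of Lemma 2

We use the classical power-sum argument for the converse of Abel's theorem; compare Wood (1984).

Choose linear coordinates $\xi$ in which the tangent plane at the given point is $\xi_3=0$ and all four directions have $\xi_1\neq0$. Nearby tangent planes are $\xi_3=u\xi_2+v\xi_1$. Since the curvature is nonzero, $(u,v)$ are coordinates on the surface.

Let $c_1,\dots,c_4$ denote $a,b,-a^*,-b^*$. Write $dc_i=(1,x_i,y_i)^\top dt_i$, where $x_i$ and $y_i$ are functions of $t_i$. The $x_i$ are distinct. Differentiating $y_i=ux_i+v$ shows that $dt_i=w_i(x_i\,du+dv)$ with $w_i\ne0$.

Put $s_j=\sum_iw_ix_i^j$. Each form
$$\sum_ix_i^j\,dt_i=s_{j+1}\,du+s_j\,dv$$
is closed, so $\partial_vs_{j+1}=\partial_us_j$. From $\sum_idc_i=0$ we get $s_0=s_1=s_2=0$. By induction, $s_{j+3}$ is a polynomial in $v$ of degree at most $j$. Also $s_3\ne0$, by the Vandermonde determinant.

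Set $u=0$, so that every $y_i$ equals $v=:y$ and $s_3$ is constant. For large $x$,
$$\sum_i\frac{w_i}{x-x_i}=\sum_{j\ge3}\frac{s_j}{x^{j+1}}=\frac{s_3}{\prod_i(x-x_i)}.$$
The last equality holds because the decay at infinity forces a constant numerator. Define
$$Q(x,y)=\frac{\prod_i\{x-x_i(y)\}}{s_3}=\frac{x^4}{s_3+s_4x^{-1}+s_5x^{-2}+\cdots}.$$
The coefficient of $x^{4-j}$ is a polynomial in $y$ of degree at most $j$. So $Q$ is a polynomial of degree four, and it is squarefree because the $x_i$ are distinct. Comparing residues gives $w_i=1/(\partial Q/\partial x)(x_i,y)$. Returning to the original coordinates yields (2). ∎

### Stability of the decomposition

**Lemma 3.** *Under (C1)–(C3), inequality (9) holds for all square integrable perturbations.*

*Proof.* With $s$ as parameter, $R=\big((1-m-s)/2,\ m,\ (1-m+s)/2\big)^\top$. Direct calculation gives $\det(R',q,y)=\nu^\top y/2$ whenever $\sum_kq_k=1$ and $\sum_ky_k=0$. Also $R\circ a'=R'$, $R\circ b'=(R^\top b')q$ and $R\circ\delta/W=p\circ\delta$. Taking $y=C\delta$, we obtain
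$$\frac{R^\top b'}{2R_1R_2R_3}\,\mathcal Kg=\alpha(s)^\top b'(u)+a'(s)^\top\chi(u),\tag{16}$$
where
$$\alpha=-\frac{\eta R}{2R_1R_2R_3},\qquad\chi=b'\times\frac\delta W.$$
The factor on the left of (16) is bounded away from zero and infinity in absolute value. We have $\alpha^\top a'=0$ and $\chi^\top b'=0$. Moreover, $\chi=0$ only if $\delta\parallel W'$. This forces $\delta=0$, since $\sum_k\delta_k=0$ and $\sum_kW_k'=1$.

*Injectivity.* Suppose that $\mathcal Kg=0$. Then (16) vanishes almost everywhere on any rectangle where the density is positive. By analyticity, the spans of $a'$ and $b'$ do not change on restriction to subintervals. Both have dimension at least two. By the condition on quadratic forms, at least one is $\mathbb R^3$.

Suppose the vectors $b'$ span $\mathbb R^3$. Evaluating (16) at three suitable values of $u$ gives $\alpha=Na'$ for a constant matrix $N$. Hence
$$a'^\top Na'=0,\qquad a'^\top(\chi+N^\top b')=0.$$

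- If the vectors $a'$ span $\mathbb R^3$, then $\chi=-N^\top b'$ and $b'^\top Nb'=0$. By (C3), $N$ is antisymmetric.
- If they span a plane, the quadratic form of $N$ vanishes on that plane, because $a'$ takes infinitely many directions. We can thus make $N$ antisymmetric without changing $Na'$. Then $\chi+N^\top b'$ is orthogonal to the plane and to $b'$, and is zero almost everywhere.

In both cases $\alpha=\xi\times a'$ and $\chi=\xi\times b'$ for a constant vector $\xi$. Exchanging the roles of the two curves gives the same conclusion when only the vectors $a'$ span $\mathbb R^3$.

If $\xi\neq0$, then $\alpha\ne0$ almost everywhere. Since $\alpha\parallel R$, we get $\xi^\top R\equiv0$, so $R$ is straight, contrary to (C3). Thus $\xi=0$ on every such rectangle, and $g=0$.

*A bound for $\delta$ alone.* Fix $u$ in the support of $H$ and a unit vector $\delta$ with zero sum. Then $\chi$ is nonzero and orthogonal to $b'(u)$. By (C3), the analytic function $s\mapsto a'(s)^\top\chi$ is not identically zero. By compactness, the Lebesgue measure of $\{s:|\nu^\top C\delta|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly in $(u,\delta)$. The conditional density of $S$ given $H$ is bounded, by (C2). Therefore
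$$\|\nu^\top C\delta(H)\|\gtrsim\|\delta(H)\|\tag{17}$$
for every square integrable $\delta$ with zero sum.

*Conclusion.* We finish with a compactness argument familiar from additive models (Breiman and Friedman 1985). If (9) fails, there are $g_j$ with $\|g_j\|=1$ and $\|\mathcal Kg_j\|\to0$. By injectivity, $g_j$ tends weakly to zero. Now
$$\|\mathcal Kg_j\|^2=\|\eta_j(S)\|^2+\|\nu^\top C\delta_j(H)\|^2-2\mathbb E\{\eta_j(S)\nu^\top C\delta_j(H)\}.$$
By (C2), the last term is given by a bounded kernel with respect to the product of the marginal laws. The corresponding operator is compact, so the term tends to zero. Then (17) gives $\|g_j\|\to0$, a contradiction. ∎
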